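\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\alow}{\alpha_{\mathrm{low}}}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Convergence Threshold for Restarted Momentum\\
in Stochastic Line Search Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study stochastic Armijo line searches along momentum and
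conjugate gradient directions, for convex finite sums in the interpolation
regime. Lapucci and Pucci proposed to restart such methods whenever the
direction $d$ and the stochastic gradient $g$ violate $\|d\|\le c_1\|g\|$ or
$d^Tg\le-c_2\|g\|^2$. We determine exactly when this test guarantees
convergence by itself. The method converges on all smooth convex interpolating
problems, under every rule that produces nonnegative momentum coefficients, if
and only if the Armijo constant is at least
$c_1\big(c_1+\sqrt{1+c_1^2-2c_2}\big)/(2c_2)$. At or above this threshold the
rate is linear on PL problems, with no covariance assumption and no upper bound
on the coefficients, the initial steps or the condition number. Below it, the
method can diverge almost surely on a sum of strongly convex functions, even
with a constant coefficient, a constant initial step and uniform sampling. As a
special case, the classical constant $1/2$ for the line search without momentum
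cannot be lowered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the finite-sum problem
\begin{equation}
\label{eq:problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where the functions $f_i$ are smooth and convex and have a common minimizer.
This last property, known as interpolation, is typical of over-parametrized
models. It allows stochastic gradient descent (SGD) to converge at the rates of
deterministic methods \cite{ma2018}, and to choose its step size by an Armijo
search on the current mini-batch \cite{vaswani2019,galli2023}.

Momentum is hard to fit into this scheme, because the previous step need not be
a descent direction for the new mini-batch. The usual remedy is to test the
direction and to discard or shrink the momentum term when the test fails
\cite{fan2023,lp2024a,lp2024b}. Lapucci and Pucci \cite{lp2024a} proposed the
\emph{stochastic-gradient related} (SGR) test, which compares the direction
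$d_k$ with the stochastic gradient $g_k$:
\begin{equation}
\label{eq:sgr}
\|d_k\|\le c_1\|g_k\|,\qquad d_k^Tg_k\le-c_2\|g_k\|^2 .
\end{equation}
The test is cheap and keeps the step sizes bounded away from zero. Their
convergence theorem, however, also assumes a bound on the covariance of $d_k$
and $g_k$. This bound cannot be checked during a run, and for restarted momentum
it is supported by a heuristic argument \cite[Remark 2]{lp2024a}.

This leaves a basic question: \emph{for which constants does the test alone make
momentum safe?} In deterministic optimization any positive $c_1,c_2$ and any
Armijo constant $\gamma\in(0,1)$ will do. We show that in the stochastic setting
the three constants are tied together. For $0<c_2\le1\le c_1$, convergence holds
for all problems \eqref{eq:problem} and all nonnegative momentum coefficients if
and only if
\begin{equation}
\label{eq:threshold}
\gamma\ \ge\ \gamma^*(c_1,c_2)
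=\frac{c_1\left(c_1+\sqrt{1+c_1^2-2c_2}\right)}{2c_2}.
\end{equation}
No constant of the problem appears in this condition.

When \eqref{eq:threshold} holds, the coefficients may depend in any way on the
current and past mini-batches. Under the Polyak--{\L}ojasiewicz (PL) condition
we obtain the same order of complexity as for line search SGD. The key estimate
holds on every sample path, so it also covers reshuffled and overlapping
mini-batches. When \eqref{eq:threshold} fails, we construct a sum of smooth
strongly convex functions on which the iterates tend to infinity with
probability one.

The paper proceeds as follows. Section~\ref{sec:prelim} describes the
algorithmic framework and earlier results, and Section~\ref{sec:setting} states
our assumptions. Section~\ref{sec:suff} proves that \eqref{eq:threshold} is
sufficient. Section~\ref{sec:nec} proves that it is necessary, and that the sign
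restriction on the coefficients is needed as well. Section~\ref{sec:conc}
concludes.

\section{Preliminaries and Related Works}
\label{sec:prelim}

At iteration $k$ a mini-batch $B_k\subseteq\{1,\dots,N\}$ is selected. We write
\[
f_{B_k}=\frac1{|B_k|}\sum_{i\in B_k}f_i,\qquad g_k=\nabla f_{B_k}(x^k),\qquad
s_k=x^k-x^{k-1},\qquad s_0=0 .
\]
Given $\gamma,\delta\in(0,1)$, the methods we study have two ingredients:
\begin{enumerate}[(a)]
\item the update
\begin{equation}
\label{eq:update}
x^{k+1}=x^k+\alpha_kd_k,\qquad d_k=-g_k+\beta_ks_k;
\end{equation}
\item the step size $\alpha_k$, which is the first of the values
$\alpha_0^k,\delta\alpha_0^k,\delta^2\alpha_0^k,\dots$ that satisfies
\begin{equation}
\label{eq:armijo}
f_{B_k}(x^k+\alpha d_k)\le f_{B_k}(x^k)+\gamma\alpha\, g_k^Td_k .
\end{equation}
\end{enumerate}

For $\beta_k=0$ this is the stochastic line search of Vaswani et al.\
\cite{vaswani2019}. With $\gamma\ge1/2$, its iterates never move away from a
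solution of a convex interpolating problem, however large the initial step is.
This property underlies both the rates in expectation of \cite{vaswani2019} and
the recent high-probability bounds of \cite{galli2026}. We are not aware of an
earlier example of almost sure divergence for every $\gamma<1/2$.

Fan et al.\ \cite{fan2023} applied \eqref{eq:armijo} to momentum directions,
with corrections and restarts that ensure descent. The analysis of
\cite{lp2024a}, used in \cite{lp2024b} for conjugate gradient rules, covers
general SGR directions and nonconvex terms. Besides the covariance bound, it
requires a very well conditioned problem. Let $L$ be the smoothness constant of
the sampled functions and $\mu$ the PL constant. The contraction factor in
\cite[Theorem 5.3]{lp2024a} is at least
\[
1+\alpha_{\max}\left(\frac{Lc_1^2}{2\gamma c_2}-2c_2\mu\right),
\]
so it can be less than one only if $L/\mu<4\gamma c_2^2/c_1^2<4$.

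Guarantees for arbitrary condition numbers are known for other combinations of
momentum and adaptive steps. Polyak-type steps are studied in
\cite{wang2023,oikonomou2024}, and a particular adaptive coefficient for linear
systems in \cite{zeng2023}. Zhang, Shi and Gu \cite{zhang2026} prove linear
convergence of the stochastic heavy ball method with any constant coefficient
$\beta\in[0,1)$. They search along $-g_k$ and then multiply the accepted step by
$(1-\sqrt\beta)^2/2$. These results do not cover a search along the momentum
direction itself, or coefficients altered by a sample-dependent restart test.

Our proofs draw on several earlier ideas. Deflected subgradient methods
\cite{camerini1975,brannlund1995} use nonnegative coefficients and steps short
enough that $s_k^T(x^k-z)\le0$ for every solution $z$. An Armijo step can
violate this inequality, and our Lyapunov function charges for the amount of the
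violation. Squared distances corrected by a memory term are standard for
inertial methods \cite{alvarez2001}, and checkable norm conditions on
momentum-like deviations appear in \cite{sadeghi2021}. For the counterexample we
prescribe the trajectories first and then fit functions to them by smooth convex
interpolation \cite{taylor2017}, as is done for heavy ball cycles in
\cite{goujaud2023}. Here the trajectories must also be consistent with every
outcome of the sampling, with the restart test and with backtracking.

\section{The Convex Interpolation Setting}
\label{sec:setting}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz, and
\emph{smooth} if this holds for some $L$. We denote by $X^*$ the solution set of
\eqref{eq:problem} and by $f^*$ the optimal value.

\begin{assumption}
\label{ass:problem}
Each $f_i$ is convex and $L$-smooth. The set $X^*$ is nonempty, and each of its
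points minimizes every $f_i$.
\end{assumption}

The sampled gap $\Delta_k=f_{B_k}(x^k)-f_{B_k}(z)$ is then nonnegative and does
not depend on $z\in X^*$. Since $\nabla f_{B_k}(z)=0$, a standard inequality for
smooth convex functions \cite[Theorem 2.1.5]{nesterov2004} gives
\begin{equation}
\label{eq:coco}
g_k^T(x^k-z)\ge\Delta_k+\frac{\|g_k\|^2}{2L}\qquad\forall z\in X^* .
\end{equation}

We say that $f$ satisfies the \emph{PL condition} with constant $\mu>0$ if
$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We use it only through its
consequence \cite[Theorem 2 and Appendix A]{karimi2016}
\begin{equation}
\label{eq:qg}
f(x)-f^*\ge\frac\mu2\dist(x,X^*)^2 .
\end{equation}
The sampling is \emph{unbiased} if $\E_k[f_{B_k}(x)]=f(x)$ for all $x$, where
$\E_k$ is the expectation conditional on everything that precedes the draw of
$B_k$.

We now turn to the directions. Throughout the paper $0<c_2\le1\le c_1$, which is
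exactly the range in which the restart direction $-g_k$ passes the test.

\begin{definition}[{\cite[Assumption 4.1]{lp2024a}}]
The set of SGR directions for $g$ is
\[
\D(g)=\{d:\ \|d\|\le c_1\|g\|,\ d^Tg\le-c_2\|g\|^2\}.
\]
\end{definition}

\begin{assumption}
\label{ass:dir}
For all $k$, the direction in \eqref{eq:update} satisfies $\beta_k\ge0$ and
$d_k\in\D(g_k)$, and the initial step satisfies
$\alpha_0^k\ge\underline\alpha$ for a constant $\underline\alpha>0$.
\end{assumption}

Apart from this, $\beta_k$ and $\alpha_0^k$ are arbitrary measurable functions
of the history, including $B_k$. Since $s_k=\alpha_{k-1}d_{k-1}$, the assumption
covers every nonnegative conjugate gradient formula followed by a restart. It
covers in particular the rule
\begin{equation}
\label{eq:restart}
d_k=\begin{cases}
-g_k+\bar\beta d_{k-1}&\text{if this vector belongs to }\D(g_k),\\
-g_k&\text{otherwise,}
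\end{cases}\qquad d_{-1}=0,
\end{equation}
with a constant $\bar\beta\ge0$. It also covers the variant of
\cite[Remark 2]{lp2024a}, which has $s_k$ in place of $d_{k-1}$, and rules that
reduce the coefficient until the test is passed.

By \cite[Lemma 4.2]{lp2024a}, if $d_k\in\D(g_k)$ then \eqref{eq:armijo} holds
for all $\alpha\in[0,\alow]$, where $\alow=2c_2(1-\gamma)/(c_1^2L)$. Only larger
steps can be rejected, so
\begin{equation}
\label{eq:amin}
\alpha_k\ge\alpha_{\min}=\min\{\underline\alpha,\delta\alow\}.
\end{equation}

Finally, we attach two numbers to the test:
\begin{equation}
\label{eq:pr}
p=\frac{c_2}{c_1^2},\qquad r=\sqrt{1-2p+\frac1{c_1^2}},\qquad
\text{so that}\qquad\gamma^*=\frac{1+r}{2p}.
\end{equation}

\section{Sufficient Conditions for Global Convergence}
\label{sec:suff}

The first lemma explains the meaning of $p$ and $r$. In particular, $r$ bounds
the size of the momentum term relative to the whole direction.

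\begin{lemma}
\label{lem:geometry}
Let $\gamma^*<1$. Then $r<(\sqrt5-1)/2$, and every $d\in\D(g)$ satisfies
\[
-g^Td\ge p\|d\|^2,\qquad\|d+g\|\le r\|d\| .
\]
\end{lemma}
\begin{proof}
From $2p>1+r$ we get $c_2>1/2$ and $r^2\le2-2p<1-r$, which gives the bound on
$r$. For $d\in\D(g)$ we have $-g^Td\ge c_2\|g\|^2\ge p\|d\|^2$ and
\[
\|d+g\|^2\le\|d\|^2-(2c_2-1)\|g\|^2
\le\Big(1-\frac{2c_2-1}{c_1^2}\Big)\|d\|^2=r^2\|d\|^2.\qedhere
\]
\end{proof}

The second lemma contains all that we need from the line search.

\begin{lemma}
\label{lem:search}
Let Assumptions \ref{ass:problem} and \ref{ass:dir} hold, and let
$\gamma^*\le\gamma<1$. Then, for all $k$ and $z\in X^*$,
\[
\alpha_kg_k^T(x^k-z+\gamma^*s_{k+1})\ge\alpha_{\min}\Delta_k .
\]
\end{lemma}
\begin{proof}
Let $a_k=-\gamma^*g_k^Ts_{k+1}\ge0$. Condition \eqref{eq:armijo} and
$f_{B_k}(x^{k+1})\ge f_{B_k}(z)$ give $a_k\le\Delta_k$. The test gives
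$a_k\le\gamma^*c_1\alpha_k\|g_k\|^2$. By \eqref{eq:coco}, the left-hand side of
the claim is therefore at least
\[
\alpha_k(\Delta_k-a_k)+\frac{\alpha_k\|g_k\|^2}{2L}
\ge\alpha_{\min}(\Delta_k-a_k)+\frac{a_k}{2\gamma^*c_1L}.
\]
To conclude, note that $4\gamma^*(1-\gamma^*)\le1$ implies
\[
\frac1{2\gamma^*c_1L}\ge\frac{2(1-\gamma^*)}{c_1L}\ge\alow\ge\alpha_{\min}.
\qedhere
\]
\end{proof}

The distance from a solution $z$ may increase at a momentum step. To account for
this, we measure how far the last step went beyond the point of its line that is
closest to $z$:
\[
h_k(z)=\frac{\max\{0,\,s_k^T(x^k-z)\}}{\|s_k\|},\qquad h_k(z)=0\ \text{ if }s_k=0 .
\]
Our Lyapunov function is
\[
V_k(z)=\|x^k-z\|^2+\frac{2r}{1-r}\,h_k(z)^2 .
\]
Since $h_k(z)\le\|x^k-z\|$, Lemma~\ref{lem:geometry} gives, for $\gamma^*<1$,
\begin{equation}
\label{eq:equiv}
\theta V_k(z)\le\|x^k-z\|^2\le V_k(z),\qquad
\theta=\frac{1-r}{1+r}>\sqrt5-2 .
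\end{equation}

\begin{proposition}
\label{prop:lyap}
Let Assumptions \ref{ass:problem} and \ref{ass:dir} hold, and let
$\gamma^*\le\gamma<1$. For every sequence of mini-batches, every $k$ and every
$z\in X^*$,
\begin{equation}
\label{eq:lyap}
V_{k+1}(z)\le V_k(z)-2\alpha_{\min}\Delta_k .
\end{equation}
\end{proposition}
\begin{proof}
We omit the argument $z$. If $g_k=0$, then $d_k=0$, $\Delta_k=0$ and
$h_{k+1}=0$, so the claim holds. Otherwise let $t=\|s_{k+1}\|>0$ and
$w=h_k-t/2$.

We have $s_{k+1}=\alpha_k\beta_ks_k-\alpha_kg_k$. The first term is a
nonnegative multiple of $s_k$, and its norm is at most $rt$ by
Lemma~\ref{lem:geometry}. Hence
\[
\alpha_k\beta_ks_k^T(x^k-z)\le rth_k .
\]
For the second term, Lemmas \ref{lem:search} and \ref{lem:geometry} give
\[
-\alpha_kg_k^T(x^k-z)\le\gamma^*\alpha_k^2g_k^Td_k-\alpha_{\min}\Delta_k
\le-\frac{1+r}2t^2-\alpha_{\min}\Delta_k .
\]
Adding the two bounds, we obtain
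$s_{k+1}^T(x^k-z)\le rtw-t^2/2-\alpha_{\min}\Delta_k$. It follows that
\begin{equation}
\label{eq:dist}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2rtw-2\alpha_{\min}\Delta_k,
\end{equation}
and that $s_{k+1}^T(x^{k+1}-z)\le t(rw+t/2)$. The number
$rw+t/2=rh_k+(1-r)t/2$ is positive, so it is an upper bound for $h_{k+1}$. Thus
\[
h_{k+1}^2-h_k^2\le(rw+t/2)^2-(w+t/2)^2=-(1-r)tw-(1-r^2)w^2\le-(1-r)tw .
\]
Multiplying by $2r/(1-r)$ and adding \eqref{eq:dist} gives \eqref{eq:lyap}.
\end{proof}

We can now prove the first half of our main result.

\begin{theorem}
\label{th:conv}
Let Assumptions \ref{ass:problem} and \ref{ass:dir} hold, let
$\gamma^*(c_1,c_2)\le\gamma<1$, and let $\rho_k=\dist(x^k,X^*)$.
\begin{enumerate}[(i)]
\item If the sampling is unbiased, then $x^k$ converges almost surely to a point
of $X^*$, and the average $\bar x^K=\frac1K\sum_{k<K}x^k$ satisfies
\[
\E[f(\bar x^K)-f^*]\le\frac{\rho_0^2}{2\alpha_{\min}K}.
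\]
\item If the sampling is unbiased and $f$ satisfies the PL condition, then
\[
\E[\rho_k^2]\le(1-\theta\mu\alpha_{\min})^k\rho_0^2 .
\]
\item Let $f$ satisfy the PL condition and let $\alpha_0^k\le\alpha_{\max}$. If
the mini-batches are chosen in any way such that every $P$ consecutive ones
cover $\{1,\dots,N\}$, then
\[
\rho_k^2\le\left(1-\frac{\theta\mu\alpha_{\min}}{2(1+PL\alpha_{\max})}\right)^{\lfloor k/P\rfloor}\rho_0^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $U_k=\min_{z\in X^*}V_k(z)$. By \eqref{eq:equiv} and \eqref{eq:lyap},
\begin{equation}
\label{eq:U}
U_0=\rho_0^2,\qquad\theta U_k\le\rho_k^2\le U_k,\qquad
U_{k+1}\le U_k-2\alpha_{\min}\Delta_k .
\end{equation}

(i) Unbiasedness gives $\E_k[\Delta_k]=f(x^k)-f^*$. Hence
$\sum_k\E[f(x^k)-f^*]\le\rho_0^2/(2\alpha_{\min})$, and the bound follows from
Jensen's inequality. Moreover, $f(x^k)\to f^*$ almost surely. The iterates are
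bounded by \eqref{eq:lyap}, so on this event they have a cluster point
$z\in X^*$. By \eqref{eq:equiv}, $V_k(z)$ tends to zero along a subsequence. As
$V_k(z)$ is nonincreasing, $x^k\to z$.

(ii) By \eqref{eq:U} and \eqref{eq:qg},
$\E_k[U_{k+1}]\le U_k-\mu\alpha_{\min}\rho_k^2\le(1-\theta\mu\alpha_{\min})U_k$.
We take total expectations and iterate.

(iii) Fix $k$ and let $S=\sum_{j=k}^{k+P-1}\Delta_j$.
Lemma~\ref{lem:geometry}, condition \eqref{eq:armijo} and $\gamma p\ge1/2$ give
\[
\|s_{j+1}\|^2\le-\frac{\alpha_j}{p}g_j^Ts_{j+1}\le2\alpha_{\max}\Delta_j .
\]
Hence $\|x^j-x^k\|^2\le2P\alpha_{\max}S$ for $k\le j<k+P$. For each index $i$,
choose $j$ in this range with $i\in B_j$. Let $f_i^*=\min f_i$. Smoothness,
Young's inequality and $\|\nabla f_i\|^2\le2L(f_i-f_i^*)$ imply
\[
f_i(x^k)-f_i^*\le2\big(f_i(x^j)-f_i^*\big)+L\|x^j-x^k\|^2 .
\]
Averaging over $i$ and using $|B_j|\le N$, we get
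$f(x^k)-f^*\le2(1+PL\alpha_{\max})S$. On the other hand,
$f(x^k)-f^*\ge\theta\mu U_k/2$ and $U_{k+P}\le U_k-2\alpha_{\min}S$. Thus $U_k$,
which is nonincreasing, contracts by the stated factor every $P$ iterations.
\end{proof}

If $\underline\alpha\ge\delta\alow$, part (ii) gives a complexity of
$\mathcal O(\frac L\mu\log\frac1\epsilon)$ iterations, with a constant that
depends only on $c_1,c_2,\gamma,\delta$. No acceleration is claimed, since plain
SGD belongs to the class. Part (iii) applies to random reshuffling. It also
applies to the reshuffled persistent mini-batches of \cite{lp2024b}, without the
bias correction used in the analysis of that paper.

\begin{remark}
\label{rem:angle}
An admissible $\gamma$ exists if and only if $\gamma^*<1$, that is,
$c_1^2(1+2c_2)<4c_2^2$. This forces $c_2>(1+\sqrt5)/4=\cos36^\circ$, and then
$(c_2/c_1)^2>(1+2c_2)/4>\cos^2 36^\circ$. Thus the largest angle
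$\arccos(c_2/c_1)$ that the test allows between $d_k$ and $-g_k$ must be below
$36^\circ$. Every smaller angle is attained with $c_1=1$. As a numerical
example, $c_1=1.05$ and $c_2=0.95$ give $r=3/7$ and
$\gamma^*=63/76\approx0.83$.
\end{remark}

\section{Necessity of the Conditions}
\label{sec:nec}

We now show that the threshold cannot be lowered. The example uses two
functions, $F$ and $G$. While $F$ is drawn, the iterates follow a path along
which $F$ decreases but the distance from the solution grows geometrically. A
draw of $G$ sends them back to the beginning of a scaled copy of the path, and
reduces the distance by a bounded factor. If $G$ is rare enough, the growth
prevails.

We first construct the path. For convenience we place it in $\ell^2$, although
only finitely many of its points will be used.

\begin{lemma}
\label{lem:path}
Let $0<\gamma<\min\{1,\gamma^*\}$. There exist $b\in[0,1)$, $\lambda>1$ and
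linearly independent vectors $w_0,w_1,\dots$ with
$w_i^Tw_j=\lambda^{i+j}R_{|i-j|}$, where $R_l=0$ for $l\ge4$, that have the
following properties. With $\sigma_j=w_{j+1}-w_j$ and
$u_j=\sigma_j-b\sigma_{j-1}$:
\begin{enumerate}[(a)]
\item $\sigma_j\in\D(-u_j)$ for $j\ge1$;
\item $0<\gamma u_j^T\sigma_j<-u_j^Tw_j$ for $j\ge1$;
\item $u_j^Tw_i\ge0$ for $i>j\ge1$;
\item $\sigma_0^Tw_i>0$ for $i=1,\dots,4$;
\item $w_i^Tw_j<\min\{\|w_i\|^2,\|w_j\|^2\}$ for $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first find $b\in[0,1)$ and $c\in(0,1/2]$ such that
\begin{equation}
\label{eq:bc1}
\gamma<\frac{1+b}{2(1-bc)}<1
\end{equation}
and such that either $b=0$ or
\begin{equation}
\label{eq:bc2}
1<c_1^2(1-2bc+b^2),\qquad 1-bc>c_2(1-2bc+b^2).
\end{equation}
If $\gamma<1/2$, take $b=0$ and $c=1/2$. Otherwise, since $\gamma^*(1,1)=1/2$,
the segment from $(1,1)$ to $(c_1,c_2)$ contains a pair $(c_1',c_2')\ne(1,1)$
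with $\gamma<\gamma^*(c_1',c_2')<1$. Define $p',r'$ from this pair by
\eqref{eq:pr}, and set $b=r'$ and $c=(1-p')/r'$. We have $0<1-p'\le b^2$ and
$1-p'<(1-b)/2$. So $0<c\le b<1$ and $c<(1-b)/(2b)$, which together imply
$c<1/2$. Moreover,
\[
1-bc=p',\qquad1-2bc+b^2=1/(c_1')^2 .
\]
Hence \eqref{eq:bc1} holds, and \eqref{eq:bc2} says that $c_1'<c_1$ and
$c_2'>c_2$. We ensure this by slightly decreasing $c_1'$ and increasing $c_2'$,
keeping the same formulas for $b$ and $c$. A small change preserves
\eqref{eq:bc1}, $0<b<1$ and $0<c<1/2$.

Next, choose $a\in(0,1/2]$ with $a(1-a)/(1-2a+2a^2)=c$. For an orthonormal
sequence $e_0,e_1,\dots$, set
\[
w_j=\lambda^j(a\,e_j+e_{j+1}+e_{j+2}+a\,e_{j+3}).
\]
These vectors are linearly independent, and
$(R_0,R_1,R_2,R_3)=(2+2a^2,\,1+2a,\,2a,\,a^2)$. The differences
$D_l=R_l-R_{l+1}$ are
\[
D_0=1-2a+2a^2>0,\qquad D_1=1>D_2=2a-a^2>D_3=a^2>D_4=0 .
\]

Suppose for the moment that $\lambda=1$. Then $\sigma_j^Tw_j=-D_0$ and
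$\sigma_j^Tw_{j+1+l}=D_l$ for $l\ge0$. In particular, $\|\sigma_j\|^2=2D_0$ and
$\sigma_{j-1}^T\sigma_j=D_1-D_0=2cD_0$. Therefore
\[
\|u_j\|^2=2D_0(1-2bc+b^2),\qquad u_j^T\sigma_j=2D_0(1-bc),\qquad
-u_j^Tw_j=(1+b)D_0 .
\]
If $b>0$, both inequalities in (a) hold strictly by \eqref{eq:bc2}. If $b=0$,
then (a) holds for every $\lambda$. Property (b) follows from the first
inequality in \eqref{eq:bc1}. The second one gives $u_j^Tw_{j+1}>0$, while
$u_j^Tw_{j+1+l}=D_l-bD_{l+1}>0$ for $l=1,2,3$. The other inner products in (c)
vanish for every $\lambda$. Properties (d) and (e) follow from
$D_0,\dots,D_3>0$, and (e) holds for every $\lambda$ when $|i-j|\ge4$.

Shifting all indices by one multiplies all inner products by $\lambda^2$. Thus
the conditions that depend on $\lambda$ reduce to finitely many inequalities.
They are strict at $\lambda=1$, so they persist for some $\lambda>1$.
\end{proof}

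The functions will be obtained from the next lemma. It is a form of smooth
convex interpolation \cite{taylor2017}, and we include the short proof because
our data set is infinite.

\begin{lemma}
\label{lem:interp}
Let $\emptyset\ne Y\subset\R^n$, $\phi:Y\to\R$ and $g:Y\to\R^n$. Suppose that,
for some $M,\omega>0$, we have $\|g(x)\|\le M\|x\|$ on $Y$ and
\[
\phi(x)-\phi(y)-g(y)^T(x-y)\ge\omega(\|x\|^2+\|y\|^2)
\qquad\text{for all distinct }x,y\in Y .
\]
Then there is a smooth strongly convex $\Phi:\R^n\to\R$ with $\Phi=\phi$ and
$\nabla\Phi=g$ on $Y$.
\end{lemma}
\begin{proof}
Let $\psi(x)=\phi(x)-\frac\omega4\|x\|^2$, $v(x)=g(x)-\frac\omega2x$ and
$L'=2(M+\omega)^2/\omega$. For distinct $x,y\in Y$,
\[
\psi(x)-\psi(y)-v(y)^T(x-y)\ge\frac\omega2(\|x\|^2+\|y\|^2)
\ge\frac{\|v(x)-v(y)\|^2}{2L'} .
\]
Consider the closed convex function
\[
\Psi(z)=\sup_{y\in Y}\Big\{\psi(y)+v(y)^T(z-y)+\frac{\|v(y)\|^2}{2L'}\Big\}.
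\]
Fix $x\in Y$ and let $z_x=x-v(x)/L'$. The inequality above says that at $z_x$
the supremum is attained by $y=x$. Hence
$\Psi(z_x)=\psi(x)-\|v(x)\|^2/(2L')$ and $L'(x-z_x)=v(x)\in\partial\Psi(z_x)$.
The Moreau envelope $\min_z\{\Psi(z)+\frac{L'}2\|\cdot-z\|^2\}$ is convex and
$L'$-smooth, and by these relations it has value $\psi(x)$ and gradient $v(x)$
at $x$. Adding $\frac\omega4\|\cdot\|^2$ to it gives $\Phi$.
\end{proof}

We are now in a position to prove the second half of the main result.

\begin{theorem}
\label{th:div}
Let $\gamma,\delta\in(0,1)$ and $\alpha_{\max}>0$, and suppose that
$\gamma<\gamma^*(c_1,c_2)$. There exist $\bar\beta\in[0,1)$, smooth strongly
convex functions $f_1,\dots,f_N$ on some $\R^n$, all minimized at the origin,
and a point $x^0$ with the following property. If single indices are sampled
independently and uniformly, the directions are given by \eqref{eq:restart}, and
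$\alpha_0^k=\alpha_{\max}$ for all $k$, then
\[
\liminf_{k\to\infty}\frac1k\log\|x^k\|>0\qquad\text{almost surely.}
\]
If $\gamma<1/2$, one can take $\bar\beta=0$.
\end{theorem}

\begin{proof}
Multiplying all functions by a positive constant and dividing $\alpha_{\max}$ by
it leaves the iterates unchanged. We may therefore choose $\alpha_{\max}$
freely.

\medskip\noindent\emph{Step 1: the points.}
Take the objects of Lemma~\ref{lem:path}. The path has to be entered without
momentum, so we lengthen its first step. For a power $T>1$ of $1/\delta$, let
\[
y_0=w_1-T\sigma_0,\qquad y_j=w_j\quad(j\ge1),\qquad u_0=y_1-y_0=T\sigma_0 .
\]
By (d), we can take $T$ so large that $y_0^Ty_i\le0$ for all $i\ge1$ and
$\gamma\|u_0\|^2<-u_0^Ty_0$. By (c) and (d),
\begin{equation}
\label{eq:P1}
u_j^Ty_i\ge0\qquad(i>j\ge0).
\end{equation}
By (b), (d) and the scaling of inner products under shifts, there are
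$\varepsilon>0$ with $\gamma<1-2\varepsilon$ and $A\ge2$ such that
\begin{gather}
\label{eq:P2}
\gamma u_j^T(y_{j+1}-y_j)\le-(1-2\varepsilon)u_j^Ty_j\qquad(j\ge0),\\
\label{eq:P3}
\|u_j\|\le A\|y_j\|,\qquad\|y_{j+1}\|\le A\|y_j\|,\qquad
-u_j^Ty_j\ge\|y_j\|^2/A\qquad(j\ge0),\\
\label{eq:P4}
\|\sigma_{j-1}\|\le A\|y_j\|,\qquad\sigma_{j-1}^Ty_j\ge\|y_j\|^2/A\qquad(j\ge1).
\end{gather}

Let $\Lambda=2\lambda^3/\varepsilon$. We claim that there is $\nu>0$ such that
any two distinct points $x=\Lambda^{t'}y_i$ and $y=\Lambda^ty_j$, with
$t,t'\in\mathbb Z$ and $i,j\ge0$, satisfy
\begin{equation}
\label{eq:sep}
(1-\varepsilon)\|x\|^2+\varepsilon\|y\|^2-x^Ty\ge\nu(\|x\|^2+\|y\|^2).
\end{equation}
If $x^Ty\le0$, the constant $\varepsilon$ works. Otherwise either $i=j$, or
$i,j\ge1$ and $|i-j|\le3$. In that case, if $t\ne t'$, one of the two norms is
at most $\varepsilon/2$ times the other, and the constant $\varepsilon/2$ works.
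If $t=t'$, the left-hand side is positive by (e), and its ratio to
$\|x\|^2+\|y\|^2$ depends only on $i-j$. This proves the claim.

\medskip\noindent\emph{Step 2: the constants and the data.}
We choose three more constants, in this order:
\begin{itemize}
\item $\xi\in(0,1/2]$ with $\xi\le\nu/2$, $\gamma(1+3\xi)\le1-2\varepsilon$,
$2A\xi^2\le\varepsilon$ and $\xi A^2<1$, and with $c_2(1+\xi)^2\le1$ if $c_2<1$;
\item a power $W$ of $1/\delta$ with $W\ge A^4T/\varepsilon^2$ and $W\ge2A/\xi$,
and with $bW>2A(1+c_1)$ if $b>0$; we set $\bar\beta=b/W$;
\item $\eta\in(0,\xi/2]$ with $\eta<1-\delta$, and with
$2A(1+c_1)\eta<\bar\beta$ if $b>0$.
\end{itemize}
The integers $m\ge2$ and $N\ge2$ will be fixed in Step 6. None of the constants
chosen so far depends on them. We work in the span of $y_0,\dots,y_m$,
identified with $\R^{m+1}$, and set
\[
Y=\{\Lambda^ty_j:\ t\in\mathbb Z,\ 0\le j\le m\}.
\]
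Define
\[
\tau_0=T,\quad\tau_j=W^j\ \ (0<j<m),\quad\tau_m=W^{m+1},\qquad
v_0=0,\quad v_j=\frac{b\,\sigma_{j-1}}{W^j}\ \ (j\ge1).
\]
Then $\tau_i/\tau_j\le T/W\le\varepsilon^2/A^4$ for $i<j$, and
$\|v_j\|\le\xi\|y_j\|/2$. Let $\chi=1$ if $c_2<1$, and $\chi=0$ if $c_2=1$. Let
$z(y,\tau)$ be the longest of the vectors $\Lambda^ty_0$, $t\in\mathbb Z$, whose
norm is at most $\eta\|y\|/\tau$.

For each of the functions $F$ and $G$, we prescribe at $y=y_j$ a step size
$\tau$, a successor $y^+$ and a gradient $g(y)$:
\begin{center}
\begin{tabular}{llllll}
\toprule
function & index & type & $\tau$ & $y^+$ & $g(y)$\\
\midrule
$F$ & $0\le j<m$ & advance & $\tau_j$ & $y_{j+1}$ & $-u_j/\tau_j$\\
$F$ & $j=m$ & return & $\tau_m$ & $z(y_m,\tau_m)$ & $(y_m-y^+)/\tau_m$\\
$G$ & $0\le j\le m$ & return & $1$ & $z(y_j,1)$ & $y_j-y^++\chi v_j$\\
\bottomrule
\end{tabular}
\end{center}
At $\Lambda^ty_j$ we keep $\tau$ and multiply the successor and the gradient by
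$\Lambda^t$. The prescribed values are
\[
\phi(y)=(1-\varepsilon)q(y),\qquad\text{where }q(y)=g(y)^Ty .
\]
At the origin we prescribe value and gradient zero. Every return satisfies
\begin{equation}
\label{eq:return}
\|\tau g(y)-y\|\le\xi\|y\|,\qquad\|y^+\|\le\frac{\eta\|y\|}\tau,\qquad
q(y)\ge\frac{\|y\|^2}{2\tau}.
\end{equation}
Together with \eqref{eq:P3}, this gives in all cases
\begin{equation}
\label{eq:size}
\|g(y)\|\le\frac{A\|y\|}\tau,\qquad
\frac{\|y\|^2}{A\tau}\le q(y)\le\frac{A\|y\|^2}{\tau}.
\end{equation}

\medskip\noindent\emph{Step 3: the functions.}
We apply Lemma~\ref{lem:interp} on $Y\cup\{0\}$ to each of the two sets of data.
For distinct $x,y$ we must bound from below
\[
Q=\phi(x)-\phi(y)-g(y)^T(x-y)=(1-\varepsilon)q(x)+\varepsilon q(y)-g(y)^Tx .
\]
If one of the points is the origin, the required bound follows from
\eqref{eq:size}. So let $x=\Lambda^{t'}y_i$ and $y=\Lambda^ty_j$. For $G$,
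\eqref{eq:sep} and \eqref{eq:return} give
\[
Q\ge\Big(\nu-\frac32\xi\Big)(\|x\|^2+\|y\|^2)\ge\frac\nu4(\|x\|^2+\|y\|^2).
\]
For $F$ we have $g(y)^Tx\le\frac\varepsilon2(q(x)+q(y))$, as the following three
cases show.
\begin{itemize}
\item If $i>j$, then $g(y)^Tx\le0$ by \eqref{eq:P1}.
\item If $i=j$, then $t\ne t'$ and
$g(y)^Tx=\Lambda^{t+t'}q(y_j)\le\Lambda^{-1}\max\{q(x),q(y)\}$.
\item If $i<j$, then \eqref{eq:size} gives
$g(y)^Tx\le A^2\sqrt{\tau_i/\tau_j}\sqrt{q(x)q(y)}\le\varepsilon\sqrt{q(x)q(y)}$.
\end{itemize}
Hence, for $F$,
$Q\ge\frac\varepsilon2(q(x)+q(y))\ge\frac{\varepsilon}{2A\tau_m}(\|x\|^2+\|y\|^2)$.
We obtain two smooth strongly convex functions that match the data. Both have
minimum value zero, attained at the origin.

We now modify them so that longer steps are rejected. Let $C$ be the convex cone
generated by the basis $y_0,\dots,y_m$. For each prescribed transition from
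$y=\Lambda^ty_j$, the point $\tilde y=y+(y^+-y)/\delta$ has a negative
coefficient on $y_j$. This is clear if $y^+$ is a multiple of another basis
vector, and otherwise it follows from $\eta<1-\delta$. Thus $\tilde y\notin C$.
Up to scaling there are finitely many transitions, so there is $K>0$ with
$K\dist(\tilde y,C)^2>\phi(y)$ for all of them.

We add $K\dist(\cdot,C)^2$ to both functions and call the results $F$ and $G$.
The added term is smooth and convex, and it vanishes on $C$ together with its
gradient. So $F$ and $G$ are smooth and strongly convex and still match the
data. Each transition of $\Phi\in\{F,G\}$ now satisfies
$\Phi(\tilde y)>\Phi(y)$.

\medskip\noindent\emph{Step 4: the line search.}
Set $\alpha_{\max}=\tau_m$, so that every prescribed $\tau$ is among the trial
steps. We show that backtracking on $\Phi$ from $y$, along $(y^+-y)/\tau$,
selects $\tau$. We claim that
\begin{equation}
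\label{eq:accept}
\gamma g(y)^T(y-y^+)\le(1-2\varepsilon)q(y),\qquad q(y^+)\le\varepsilon q(y).
\end{equation}
For an advance, the first inequality is \eqref{eq:P2}. The second follows from
\eqref{eq:P3} and \eqref{eq:size}, which give
$q(y_{j+1})\le A^4(\tau_j/\tau_{j+1})q(y_j)$. For a return, \eqref{eq:return}
and \eqref{eq:size} give
\[
g(y)^T(y-y^+)\le q(y)+(1+\xi)\xi\frac{\|y\|^2}\tau\le(1+3\xi)q(y),\qquad
q(y^+)\le A\|y^+\|^2\le2A\xi^2q(y),
\]
and \eqref{eq:accept} follows from the choice of $\xi$. Consequently
\[
\Phi(y^+)\le\varepsilon q(y)\le\Phi(y)+\gamma g(y)^T(y^+-y),
\]
so $\tau$ is accepted. Since $\Phi$ is convex and
$\Phi(y^+)<\Phi(y)<\Phi(\tilde y)$, the direction is one of descent and every
step $\alpha\ge\tau/\delta$ increases $\Phi$. All the earlier trial steps are
therefore rejected.

\medskip\noindent\emph{Step 5: the restart test.}
Let $f_1=\dots=f_{N-1}=F$, $f_N=G$ and $x^0=y_0$. We show by induction that, for
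every sequence of draws, rule \eqref{eq:restart} produces the direction
$(y^+-y)/\tau$ prescribed for the drawn function at $y=x^k$. By Step 4, the
method then follows the table.

If $b=0$, all the prescribed directions equal $-g(y)$ and there is nothing to
prove. Let $b>0$. Note that a restart occurs whenever
$\bar\beta\|d_{k-1}\|>(1+c_1)\|g_k\|$.

Suppose first that $x^k$ is a multiple of $y_0$. For both functions the
prescribed direction is $-g_k$, and this is the direction taken if $k=0$. If
$k>0$, then $x^k$ was reached by a return from some $y$ with some step size
$\tau$. Hence $\|d_{k-1}\|\ge\|y\|/(2\tau)$, while
$\|g_k\|\le A\|x^k\|\le A\eta\|y\|/\tau$. By the choice of $\eta$, a restart
occurs.

Otherwise we may assume, by scaling, that $x^k=y_j$ with $j\ge1$. This point was
reached by an advance, so $d_{k-1}=\sigma_{j-1}/W^{j-1}$ and
$\bar\beta d_{k-1}=v_j$. There are three cases.
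\begin{itemize}
\item $F$ is drawn and $j<m$. The candidate direction is
$(u_j+b\sigma_{j-1})/W^j=\sigma_j/W^j$. It passes the test by (a), and it is the
prescribed one.
\item $F$ is drawn and $j=m$. By \eqref{eq:P4},
$\|v_m\|\ge b\|y_m\|/(AW^m)$, while $\|g_k\|\le2\|y_m\|/W^{m+1}$. By the choice
of $W$ a restart occurs, as prescribed.
\item $G$ is drawn. The prescribed direction is $d=y^+-y_j$. By \eqref{eq:P4},
$d^T\sigma_{j-1}\le(\eta A-1/A)\|y_j\|^2<0$, so $d^Tv_j<0$. Also
$\|v_j\|\le\xi\|d\|$.

If $c_2=1$, then $g_k=-d$ and the candidate satisfies
$(d+v_j)^Tg_k>-\|g_k\|^2$. It is rejected, and $d_k=d$.

If $c_2<1$, then $g_k=v_j-d$ and the candidate is $d$ itself. It is accepted,
because $\|d\|\le\|g_k\|\le(1+\xi)\|d\|$ and
$d^Tg_k\le-\|d\|^2\le-c_2\|g_k\|^2$.
\end{itemize}

\medskip\noindent\emph{Step 6: divergence.}
The run splits into cycles of at most $m+1$ iterations, each consisting of some
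advances followed by one return. A cycle leads from $\Lambda^ty_0$ to
$\zeta\Lambda^ty_0$. The factors $\zeta$ of the successive cycles are
independent and identically distributed, and they take finitely many positive
values. If the return occurs at index $j$ with step size $\tau$, then
\[
\zeta\ge\frac{\eta\|y_j\|}{\Lambda\tau\|y_0\|}\ge\frac{\eta'\lambda^j}\tau,
\qquad\text{where }\eta'=\frac\eta\Lambda\min\Big\{1,\frac{\|w_0\|}{\|y_0\|}\Big\}.
\]
A cycle reaches index $j\le m$ with probability $(1-1/N)^j$. Its return has
$\tau=1$, unless $F$ is drawn $m+1$ times in a row. Therefore
\[
\E[\log\zeta]\ge\log\eta'+\log\lambda\sum_{j=1}^m\Big(1-\frac1N\Big)^j
-(m+1)\Big(1-\frac1N\Big)^{m+1}\log W .
\]
As $m\to\infty$, the right-hand side tends to $\log\eta'+(N-1)\log\lambda$.
Recall that $\eta'$, $\lambda$ and $W$ depend on neither $m$ nor $N$. We choose
$N$ so that this limit is positive, and then $m$ so that $\E[\log\zeta]>0$.

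By the strong law of large numbers, the norm at the beginning of the cycles
grows exponentially, almost surely. The cycles have bounded length, and within a
cycle the norm stays above a fixed multiple of its initial value. The theorem
follows.
\end{proof}

Theorems \ref{th:conv} and \ref{th:div} together establish the characterization
\eqref{eq:threshold}, including the case of equality. The last sentence of
Theorem~\ref{th:div} shows that the method of \cite{vaswani2019} can diverge
almost surely for every $\gamma<1/2$.

\begin{remark}
The threshold is exact for a guarantee that covers all problems and all
nonnegative coefficient rules, and already for one that covers all constants
$\bar\beta$ in \eqref{eq:restart}. Our examples are very badly conditioned and
use a small $\bar\beta$. For one fixed rule, or for a narrower class of losses,
a smaller $\gamma$ may suffice.
\end{remark}

It remains to examine the condition $\beta_k\ge0$, which is familiar from
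nonlinear conjugate gradient methods \cite{gilbert1992}. Tightening the test
does not replace it.

\begin{proposition}
\label{prop:sign}
Let $c_2<1<c_1$ and $\gamma,\delta\in(0,1)$. There exist a strongly convex
interpolating least squares problem in $\R^2$, a starting point, a constant
initial step and coefficients $\beta_k\le0$ with $d_k\in\D(g_k)$, such that
$\E[f(x^k)]\to\infty$ under independent uniform sampling.
\end{proposition}
\begin{proof}
For $\varepsilon\in(0,1)$, consider the $2$-smooth functions
\[
f_1(x)=\tfrac12(\varepsilon x_1+x_2)^2,\qquad
f_2(x)=\tfrac12(\varepsilon x_1-x_2)^2,\qquad
f_3(x)=\tfrac12\varepsilon^2x_1^2 ,
\]
whose mean is $f(x)=\frac12\varepsilon^2x_1^2+\frac13x_2^2$. Take $x^0=(1,0)$
and the initial step $\alpha=c_2(1-\gamma)/c_1^2<1$, which is accepted along
every SGR direction. Let $b=\min\{c_1-1,1-c_2\}$. If the previous index was $3$,
the current one is not, and $s_k\ne0$, set $\beta_k=-b\|g_k\|/\|s_k\|$.
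Otherwise set $\beta_k=0$. Then $\|d_k+g_k\|\le b\|g_k\|$, so $d_k\in\D(g_k)$.

Let $\pi=1-\alpha\varepsilon^2$, and let $I_k$ be the indicator that the
previous index was $3$. If $I_k=1$, then $x_1^k=\pi x_1^{k-1}$, and a nonzero
momentum term equals $b\|g_k\|(\operatorname{sign}x_1^k,0)$. Since
$\|\nabla f_1(x)\|+\|\nabla f_2(x)\|\ge2\varepsilon|x_1|$, we get
\[
\E_k|x_1^{k+1}|\ge\operatorname{sign}(x_1^k)\,\E_k[x_1^{k+1}]
\ge\Big(\pi+\frac23\alpha b\varepsilon I_k\Big)|x_1^k| .
\]
The numbers $M_k=\E|x_1^k|$ thus satisfy $M_k\ge\pi M_{k-1}$. Moreover,
$\E[I_k|x_1^k|]=\pi M_{k-1}/3$. Hence
\[
M_{k+1}\ge\pi\Big(\pi+\frac29\alpha b\varepsilon\Big)M_{k-1}.
\]
For small $\varepsilon$ the factor exceeds one, and so
$\E[f(x^k)]\ge\varepsilon^2M_k^2/2\to\infty$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have determined when the SGR restart test makes momentum safe within a
stochastic Armijo line search on convex interpolating problems. The answer is
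one inequality between $c_1$, $c_2$ and $\gamma$, which can be checked before
the run. When it holds, any nonnegative coefficient rule may be used, and the
rate is linear on PL problems of any conditioning. When it fails, even a
constant coefficient can lead to almost sure divergence. In particular, no SGR
test that admits an angle of $36^\circ$ from the negative stochastic gradient
gives such a guarantee.

Two questions remain open. One is to find the thresholds of individual rules,
such as a fixed large coefficient or a given conjugate gradient formula. The
other is to find the threshold for least squares, a class that does not contain
the functions built in Theorem~\ref{th:div}.

\end{document}
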